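# Sensorless position estimation of Permanent-Magnet Synchronous Motors without a calibrated saturation model: a sharp small-noise bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position estimation by signal injection relies on a saturation model, usually identified with the rotor locked. This paper determines the accuracy that remains without that calibration. The motor is described by a smooth two-axis energy function whose torque has no critical point in the operating region. The voltage, resistance and initial state are known, the current is known within $\delta$, the acceleration due to the load is known within $A$, and the injection has amplitude at most $U$. As $\delta\to0$, every estimator has a worst-case error under load of at least $(C_*-o(1))\sqrt\delta$, for every waveform and test duration, with $C_*$ explicit. On a fixed time interval, a square-wave estimator using no magnetic model comes arbitrarily close to this constant along a suitable current path. An exact model would give an error of order $\delta$. If the load uncertainty has $k$ bounded derivatives, the optimal order on a fixed interval is $\delta^{(k+1)/(k+2)}$.

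## I. Introduction

A sensorless drive has to infer the rotor position of a Permanent-Magnet Synchronous Motor (PMSM) from its voltages and currents. Near standstill this is usually done by injecting a fast voltage and observing the current ripple. Under load the ripple depends on magnetic saturation, so the estimate is only as good as the saturation model behind it.

Jebai, Malrait, Martin and Rouchon [1] describe saturation by an energy function, analyze the injection by second-order averaging, and identify seven magnetic parameters with the rotor locked at a known angle. The averaging analysis has since been generalized and refined [2]–[4], and more flexible magnetic models are available [5], [6].

Locking the rotor is often impractical, and several methods avoid it. Fast voltage pulses are used in [7], [8], and the load-dependent position error is identified on line in [9]. In [10], the closest to the estimator below, a flux observer receives a value of $L_q$ measured by $q$-axis injection at light load. These works study particular schemes. We know of no bound on the accuracy of all such schemes, nor of an optimal scheme for general saturation and a moving rotor.

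This paper supplies both, in the limit of a small bounded current error $\delta$, with known voltage, resistance and initial state. First, we construct two motors that produce the same measurements during a test of any length, while their positions differ by almost $2C_*\sqrt\delta$. Second, we give an estimator that approaches this bound on a fixed time interval. Here $C_*$ is an explicit integral involving the gradient of the torque, which is assumed not to vanish.

Several ingredients are classical. Comparing two systems with the same data is the basic argument of optimal recovery [11]. The balance between a bounded error and a bounded second derivative is that of the Landau–Hadamard inequality and of Stechkin's problem [12]. The rotation in section III-B is an elementary canonical transformation, whose linear version is the familiar position bias $\Delta L_qi_q/\lambda$, see e.g. [10]. The vector $b$ below corresponds to the observability vector of [13].

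Section II sets up the problem and states the main result. Section III proves the lower bound, and section IV builds the estimator. Section V treats smoother loads, the seven-parameter model of [1], and perfect sensors.

## II. The saturated PMSM with uncertain energy and load

### A. Notations

As in [1], $M_\theta$ is the rotation of angle $\theta$ and $\mathcal K:=M_{\pi/2}$. The Euclidean norm is $|\cdot|$. The voltage $u$, current $i$ and total flux $\psi$ are written in the stator frame. The total flux in the rotor frame is
$$x:=M_\theta^T\psi=\phi_{dq}+\phi_m,\qquad \phi_m:=(\lambda,0)^T,\quad\lambda>0.$$

### B. Energy-based model

In these variables the model of [1] is
$$\dot\psi=u-Ri,\qquad i=\mathcal I(\psi,\theta):=M_\theta\nabla\mathcal H(x),\tag{1}$$
$$\ddot\theta=\kappa\tau-a,\qquad \tau=i^T\mathcal K\psi=\mathcal T(x):=\nabla\mathcal H(x)^T\mathcal Kx.\tag{2}$$
Here $R>0$, $\kappa=3n^2/(2J)$ and $a=n\tau_L/J$, with $n$ the number of pole pairs, $J$ the inertia and $\tau_L$ the load torque. We call $\tau$ the torque and $a$ the load.

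The energy $\mathcal H$ is smooth on a closed disc centered at the origin, and satisfies
$$\mathcal H(x_d,-x_q)=\mathcal H(x_d,x_q),\qquad\nabla\mathcal H(\phi_m)=0.\tag{3}$$
In particular $\mathcal T$ is odd in $x_q$. The approximation proposed in [1] is
$$\frac{\phi_d^2}{2L_d}+\frac{\phi_q^2}{2L_q}+\alpha_{3,0}\phi_d^3+\alpha_{1,2}\phi_d\phi_q^2+\alpha_{4,0}\phi_d^4+\alpha_{2,2}\phi_d^2\phi_q^2+\alpha_{0,4}\phi_q^4.\tag{4}$$
We do not assume this form.

Define the saliency matrix and the torque gradient by
$$G:=M_\theta\nabla^2\mathcal H(x)M_\theta^T,\qquad b:=M_\theta\nabla\mathcal T(x)=G\mathcal K\psi-\mathcal Ki.$$
Differentiating $\mathcal I$ and $\mathcal T$ gives
$$di=G\,d\psi-b\,d\theta,\qquad d\tau=b^T(d\psi-\mathcal K\psi\,d\theta).\tag{5}$$

The operating region $D$ lies in the interior of the disc, is symmetric about the $d$-axis, and has $\phi_m$ as an interior point. We assume throughout that:

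- $\nabla^2\mathcal H$ is positive definite and $\nabla\mathcal T\ne0$ on $D$;
- $D$ is the image of $[-\tau_1,\tau_1]\times[-1,1]$ by a diffeomorphism $X$ with $\mathcal T(X(\tau,z))=\tau$.

A typical $D$ is a strip around the maximum-torque-per-ampere curve, ending on two level lines of the torque. No saliency is required.

### C. Tests and uncertainties

Fix $U>0$ and $A>0$. A *test of size $B$* is a solution of (1)–(2) on $[0,t_f]$ or $[0,\infty)$ such that:

- $x(0)=\phi_m$ and $x(t)\in D$;
- $|\dot\theta|\le B$ and $|a|\le B$;
- $u=\overline u+\widetilde u$, where $\overline u$ is bounded by $B$ and $B$-Lipschitz, and $\widetilde u$ is measurable with $|\widetilde u|\le U$.

Thus $\overline u$ is the base control and $\widetilde u$ the injection, which need not be periodic. This covers the smooth control laws of [1] while their signals remain bounded. It also covers any law with $|u|\le U$.

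The estimator knows $R$, $\kappa$, the initial state and $u$. It also has a measured current $y$ and a Lipschitz nominal load $a_0$, with
$$|y-i|\le\delta,\qquad|a-a_0|\le A.\tag{6}$$

On a fixed interval, the flux estimate
$$\widehat\psi(t):=\psi(0)+\int_0^t(u-Ry)$$
has error $\mathcal O(\delta)$. A locked-rotor test therefore gives $\nabla\mathcal H$ within $\mathcal O(\delta)$ at the visited fluxes. Conversely, if $\mathcal H$ is known, solving $\mathcal I(\widehat\psi,\theta)\approx y$ locally gives $\theta$ within $\mathcal O(\delta)$, because $b\ne0$. Our question concerns the case where both $\mathcal H$ and $\theta$ are uncertain.

### D. The best achievable error

Fix $\mathcal H$, $a_0$, the initial state, a duration $t_f<\infty$ and a torque $\tau_*\in(0,\tau_1)$. The true energy is only known to be smooth, to satisfy (3), and to be within $r$ of $\mathcal H$ in the $C^4$ norm.

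A *procedure* computes $u$ causally from $y$ and returns an estimate $\widehat\theta$ at time $t_f$. For every such energy, and every load and measurement error allowed by (6), it must produce a test of size $B$ with $\tau(t_f)\ge\tau_*$. Let $\mathcal E(\delta,r,B)$ be the infimum over procedures of the worst-case value of $|\widehat\theta-\theta(t_f)|$. Set
$$C_*:=\frac{\sqrt{2A}}{U}\int_0^{\tau_*}\frac{d\tau}{m(\tau)^{3/2}},\qquad m(\tau):=\max_{x\in D,\ \mathcal T(x)=\tau}|\nabla\mathcal T(x)|.\tag{7}$$
The function $m$ is continuous, positive and even.

**Theorem 1.** *For all $r,B>0$,*
$$\liminf_{\delta\to0}\frac{\mathcal E(\delta,r,B)}{\sqrt\delta}\ge C_*.$$
*For every $\eta>0$ there are $r,B>0$ such that*
$$\limsup_{\delta\to0}\frac{\mathcal E(\delta,r,B)}{\sqrt\delta}\le C_*+\eta.$$

For an unsaturated motor with $L_d=L_q=L$, we have $\tau=\lambda i_q$ and $m=\lambda/L$, hence
$$C_*\sqrt\delta=\frac{Li_q}{U}\sqrt{2A\,\frac{L\delta}{\lambda}}.$$
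The first factor is the time the voltage $U$ needs to build up the current. The quantity $L\delta/\lambda$ is the angle equivalent to the current error.

## III. A lower bound on the position error

### A. Two motors with the same measurements

**Theorem 2.** *Let $0<\eta<1/2$. There are a smooth odd nondecreasing function $g$ with $g(\tau_*)\ge(1-2\eta)C_*$ and, for small $\delta$, two energies $\mathcal H_\pm$ with the following properties.*

*They satisfy (3), coincide with $\mathcal H$ near the $d$-axis, and are within $\mathcal O(\sqrt\delta)$ of $\mathcal H$ in every $C^k$ norm.*

*Given $B$, let $\delta$ be small enough. For every test of size $B$ on the motor $\mathcal H$, the motors $\mathcal H_\pm$ have solutions with the same initial state and voltage such that, at all times,*
$$|i_\pm-i|\le\delta,\qquad|a_\pm-a|\le A,\qquad\theta_\pm=\theta\pm\sqrt\delta\,g(\tau)+\mathcal O(\delta).\tag{8}$$
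*The threshold on $\delta$ and the constant in $\mathcal O(\delta)$ are independent of the test and of its duration.*

The same two motors serve for all tests, so repeating or prolonging the tests does not help. They also have the same Taylor expansion at zero current as $\mathcal H$.

The first half of Theorem 1 follows. Run a procedure on $\mathcal H$ with $a=a_0$ and $y=i$. By (8), this $y$ is an allowed measurement for both $\mathcal H_+$ and $\mathcal H_-$. The procedure then applies the same voltage and returns the same estimate for both. One of its two errors is at least $\sqrt\delta\,g(\tau_*)-\mathcal O(\delta)$, and $\eta$ is arbitrary.

To prove Theorem 2, we first alter the energy so that a torque-dependent shift of the rotor is electrically invisible. A rotor with inertia cannot in general follow that shift under injection. The main step is to find a motion it can follow while the current stays within $\delta$.

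### B. Torque-dependent rotation of the energy

**Lemma.** *Let $g$ be smooth and odd. For small $|\varepsilon|$ there is a smooth energy $\mathcal H_\varepsilon$ satisfying (3), whose current map obeys*
$$\mathcal I_\varepsilon\bigl(\psi,\theta+\varepsilon g(\tau)\bigr)=\mathcal I(\psi,\theta),\qquad\tau=\mathcal T(M_\theta^T\psi).\tag{9}$$
*In every $C^k$ norm, $\mathcal H_\varepsilon=\mathcal H+\varepsilon\int_0^{\mathcal T}g+\mathcal O(\varepsilon^2)$. If $g$ vanishes near $0$, then $\mathcal H_\varepsilon=\mathcal H$ near the $d$-axis.*

*Proof.* The map $\Phi(x):=M_{-\varepsilon g(\mathcal T(x))}x$ preserves circles centered at the origin and is $C^1$-close to the identity. It is therefore a diffeomorphism of the disc. Define
$$\mathcal H_\varepsilon(\Phi(x)):=\mathcal H(x)-\varepsilon\int_0^{\mathcal T(x)}\tau g'(\tau)\,d\tau.$$
Since $d\Phi=M_{-\varepsilon g}(dx-\varepsilon g'\mathcal Kx\,d\mathcal T)$,
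$$(M_{-\varepsilon g}\nabla\mathcal H)^Td\Phi=d\mathcal H-\varepsilon\mathcal Tg'\,d\mathcal T=d(\mathcal H_\varepsilon\circ\Phi).$$
Hence $\nabla\mathcal H_\varepsilon(\Phi(x))=M_{-\varepsilon g}\nabla\mathcal H(x)$, which is (9).

The map $\Phi$ fixes $\phi_m$ and commutes with reflection in the $d$-axis, and the integral is even in $\mathcal T$. This gives (3). The construction is smooth in $(\varepsilon,x)$, and differentiating it at $\varepsilon=0$ gives
$$\partial_\varepsilon\mathcal H_\varepsilon=\mathcal Tg(\mathcal T)-\int_0^{\mathcal T}\tau g'(\tau)\,d\tau=\int_0^{\mathcal T}g.$$
The last claim holds because $\mathcal T=0$ on the $d$-axis. ∎

### C. Proof of Theorem 2

*1) Choice of the motors.* Divide $[0,\tau_*]$ into finitely many intervals $J_j$, and set
$$m_j:=\max_{J_j}m,\qquad c_j:=(1-\eta)\frac{\sqrt{2A}}{Um_j^{3/2}},\qquad h_j:=\sqrt{\frac{2\delta}{Am_j}}.$$
Take smooth odd functions $g_j$ with $0\le g_j'\le c_j$ and with $g_j'$ supported in the interiors of $\pm J_j$. Put $g:=\sum_jg_j$. If the subdivision is fine and $g_j'=c_j$ on most of $J_j$, then $g(\tau_*)\ge(1-2\eta)C_*$.

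Let $\varepsilon:=\sqrt\delta$ and $\mathcal H_\pm:=\mathcal H_{\pm\varepsilon}$. We treat the sign $+$; the other is identical.

*2) Motion of the rotor.* Along a test, (5) gives
$$\dot\tau=b^T\widetilde u+f,\qquad f:=b^T(\overline u-Ri-\dot\theta\mathcal K\psi).$$
The functions $b$ and $f$ are bounded and Lipschitz, uniformly over tests of size $B$. Extend $\tau$ to all real times by freezing $b,f$ and taking $\widetilde u=0$ outside the test. Define
$$\gamma_j:=\varepsilon g_j(\tau),\qquad\sigma(t):=\sum_j\frac1{2h_j}\int_{t-h_j}^{t+h_j}\gamma_j,\qquad e:=\sigma-\varepsilon g(\tau).$$
Differentiation gives, almost everywhere,
$$\ddot\sigma(t)=\sum_j\frac{\dot\gamma_j(t+h_j)-\dot\gamma_j(t-h_j)}{2h_j}.$$
Integration by parts gives $e=\dot P$, where
$$P(t):=\sum_j\frac1{2h_j}\int_0^{h_j}(h_j-s)\bigl(\gamma_j(t+s)-\gamma_j(t-s)\bigr)ds=\mathcal O(\varepsilon\delta).$$
For small $\delta$, the functions $\sigma,e,P$ vanish near $t=0$, because $\tau(0)=0$ and the $g_j$ vanish near $0$.

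Fix a time $t$ of the test, and suppose $\gamma_j$ is not constant on $[t-h_j,t+h_j]$. Since $\tau$ is Lipschitz, $|\tau(t)|$ then lies in the interior of $J_j$ for small $\delta$. This occurs for at most one $j$, and implies $|b(t)|\le m_j$. The other indices contribute nothing to $\ddot\sigma(t)$ or $e(t)$. For almost all $t',t''$ in that interval,
$$|\dot\gamma_j(t')-\dot\gamma_j(t'')|\le2\varepsilon c_jm_jU+\mathcal O(\delta)=2(1-\eta)Ah_j+\mathcal O(\delta).\tag{10}$$
Inserting (10) in the formulas for $\ddot\sigma$ and $\dot P$, and using $m_jAh_j^2/2=\delta$, yields
$$|\ddot\sigma|\le(1-\eta)A+\mathcal O(\varepsilon),\qquad|b|\,|e|\le(1-\eta)\delta+\mathcal O(\varepsilon\delta).\tag{11}$$
Set $\theta_+:=\theta+\sigma$. This gives the last relation in (8).

*3) Flux and current.* Let $\psi_+=\psi+\chi$ solve
$$\dot\psi_+=u-R\,\mathcal I_\varepsilon(\psi_+,\theta_+),\qquad\chi(0)=0.$$
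As long as $|\chi|\le\delta$, expansion around (9) gives
$$i_+-i=G\chi-be+\mathcal O(\varepsilon\delta),\qquad\dot\chi=-R(i_+-i).$$
Put $\xi:=\chi-RbP$. Since $b$ is Lipschitz and $P=\mathcal O(\varepsilon\delta)$,
$$\dot\xi=-RG\xi+\mathcal O(\varepsilon\delta),\qquad\xi(0)=0.$$
The matrix $G$ is uniformly positive definite. Differentiating $|\xi|^2$ therefore gives $\xi=\mathcal O(\varepsilon\delta)$ uniformly in time, and so $\chi=\mathcal O(\varepsilon\delta)$. The condition $|\chi|\le\delta$ thus never fails. By (11),
$$|i_+-i|\le(1-\eta)\delta+\mathcal O(\varepsilon\delta)\le\delta.$$

*4) Load.* Equation (2) holds with $a_+:=a+\kappa(\tau_+-\tau)-\ddot\sigma$. Since $\tau_+=i_+^T\mathcal K\psi_+=\tau+\mathcal O(\delta)$, (11) gives $|a_+-a|\le A$ for small $\delta$. ∎

## IV. Position estimation without a saturation model

### A. Principle

By (5), the rotor displacement can be computed from $di$, $d\psi$ and $G$. Injection measures $G$, but an unknown vibration of the rotor corrupts the measurement in the direction $b$. Because $G$ derives from an energy, it is symmetric, and this confines the main error to one entry. A square wave of the right frequency then minimizes the error on that entry.

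**Theorem 3.** *Fix $t_f<\infty$. For small $\delta$ there are a causal injection $\widetilde u=\dot p$, with $|\widetilde u|\le U$ and $p=\mathcal O(\delta^{3/8})$, and an estimator, neither of which uses $\mathcal H$, $\kappa$ or $a_0$, with the following property. For every test of size $B$ that uses this injection and satisfies (6),*
$$|\widehat\theta-\theta(t_f)|\le\frac{\sqrt{2A\delta}}U\int_0^{t_f}\frac{\bigl|\frac d{dt}\mathcal T(\overline x)\bigr|}{|\nabla\mathcal T(\overline x)|^{3/2}}\,dt+\mathcal O(\delta^{5/8}),\tag{12}$$
*where $\overline x:=M_\theta^T(\psi-p)$. The remainder is uniform over energies that are bounded in $C^4$ and have $|\nabla\mathcal T|$ bounded below on $D$.*

The proof occupies sections IV-B to IV-D.

### B. Injected signal

Choose $\ell\sim\delta^{3/8}$ so that $[0,t_f]$ splits into windows of length $10\ell$. Write $\rho:=\delta^{5/8}$, so that $\delta/\ell\sim\rho$.

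Each window has a unit vector $w$ and a time $h$ of order $\sqrt\delta$, fixed before it starts and specified below. Let $t_c$ be its center and $N:=\lfloor\ell/(2h)\rfloor-2$, which is of order $\delta^{-1/8}$. The function $s\mapsto p(t_c+s)$ is odd, continuous and piecewise linear:

- on $[0,2\ell]$ it is a triangular pulse with peak $U\ell(1,0)^T$ at $s=\ell$;
- on $[2\ell,4\ell]$ it is a triangular pulse with peak $U\ell(0,1)^T$ at $s=3\ell$;
- on $[4\ell,5\ell]$ it consists of $N+2$ triangular pulses of width $2h$, followed by zero. Their peaks are $(-1)^jUhw$ at $s_j:=4\ell+(2j+1)h$, for $0\le j\le N+1$.

Thus $\widetilde u$ consists of square waves of amplitude $U$, and $p$ vanishes at the ends of each window.

### C. Current demodulation

For a signal $z$, write
$$[z]_s:=\tfrac12\bigl(z(t_c+s)-z(t_c-s)\bigr),\qquad0\le s\le5\ell.$$
In the formulas below, signals not acted on by a bracket or a difference operator are evaluated at $t_c$.

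Both $\psi-p$ and $\theta$ have Lipschitz derivatives, and $p$ is odd about $t_c$. The midpoint of the values of $(\psi,\theta)$ at $t_c\pm s$ is therefore within $\mathcal O(\ell^2)$ of the value at $t_c$. In the Taylor expansion about this midpoint the quadratic terms cancel, so
$$[i]_s=G[\psi]_s-b[\theta]_s+\mathcal O(\ell^3),\qquad[\tau]_s=b^T\bigl([\psi]_s-\mathcal K\psi[\theta]_s\bigr)+\mathcal O(\ell^3).\tag{13}$$
Since $\widehat\psi-\psi$ has derivative $\mathcal O(\delta)$,
$$[y]_s=G[\widehat\psi]_s-b[\theta]_s+\nu_s,\qquad|\nu_s|\le\delta+\mathcal O(\delta^{9/8}).\tag{14}$$

*1) The long pulses.* Define
$$\Lambda_1z:=[z]_\ell-\tfrac15[z]_{5\ell},\qquad\Lambda_2z:=[z]_{3\ell}-\tfrac35[z]_{5\ell}.$$
These are $\mathcal O(\ell^2)$ when $\dot z$ is Lipschitz. In particular $(\Lambda_1\widehat\psi,\Lambda_2\widehat\psi)=U\ell\,\mathrm{Id}+\mathcal O(\ell^2)$. By (14),
$$\widetilde G:=(\Lambda_1y,\Lambda_2y)(\Lambda_1\widehat\psi,\Lambda_2\widehat\psi)^{-1}=G+bc^T+\mathcal O(\rho)\tag{15}$$
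for some vector $c=\mathcal O(\ell)$. Consequently
$$\widetilde b:=\widetilde G\mathcal K\widehat\psi-\mathcal Ky=(1+c^T\mathcal K\psi)\,b+\mathcal O(\rho),\qquad v:=\frac{\widetilde b}{|\widetilde b|}=\frac b{|b|}+\mathcal O(\rho).$$

The next window uses $w:=v$ and $h:=\bigl(2\delta/(A|\widetilde b|)\bigr)^{1/2}$. As $b$ is Lipschitz in time, every window after the first satisfies
$$w=v+\mathcal O(\ell),\qquad h=\bigl(1+\mathcal O(\ell)\bigr)\sqrt{\frac{2\delta}{A|b|}}.\tag{16}$$
In the first window take $w:=\mathcal K\psi(0)/\lambda$ and $h:=\sqrt\delta$. By (3), $b(0)$ is a positive multiple of $\mathcal K\psi(0)$, so the first relation in (16) still holds.

*2) The short pulses.* Define
$$\Lambda z:=\frac1{4N}\sum_{j=1}^N(-1)^{j+1}\bigl([z]_{s_{j-1}}-2[z]_{s_j}+[z]_{s_{j+1}}\bigr).$$
Then $\Lambda\widehat\psi=Uhw+\mathcal O(h^2)$. The weights have total absolute value one, so the terms $\nu_s$ contribute at most $\delta+\mathcal O(\delta^{9/8})$ to $\Lambda y$.

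By (2) and (6), and because $\tau$ and $a_0$ are Lipschitz,
$$\Bigl|\frac{d^2}{ds^2}[\theta]_s\Bigr|=\bigl|[\kappa\tau-a_0]_s-[a-a_0]_s\bigr|\le A+\mathcal O(\ell).$$
The second difference at $s_j$ is the integral of this second derivative against the hat function $(2h-|s-s_j|)_+$. The alternating sum of these hats is piecewise linear. It vanishes at $s_0$ and $s_{N+1}$, and takes the values $\pm2h$ alternately at $s_1,\dots,s_N$. Its $L^1$ norm is thus $2(N+1)h^2$, and
$$|\Lambda\theta|\le\bigl(A+\mathcal O(\ell)\bigr)\Bigl(1+\frac1N\Bigr)\frac{h^2}2=\frac{Ah^2}2+\mathcal O(\delta^{9/8}).\tag{17}$$

*3) The saliency matrix.* Since $v^T\Lambda\widehat\psi\ne0$, there is a unique symmetric matrix $\widehat G$ such that
$$\widehat G\mathcal Kv=\widetilde G^T\mathcal Kv,\qquad v^T\widehat G\Lambda\widehat\psi=v^T\Lambda y.$$
We have $b^T\mathcal Kv=\mathcal O(\rho)$. The first equation and (15) therefore give $(\widehat G-G)\mathcal Kv=\mathcal O(\rho)$. By symmetry,
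$$\widehat G=G+\zeta vv^T+\mathcal O(\rho)$$
for a scalar $\zeta$. The second equation, with (14) and (17), gives
$$|\zeta|\,Uh\bigl(1+\mathcal O(\ell)\bigr)\le\delta+\frac{A|b|h^2}2+\mathcal O(\delta^{9/8}).$$
The value of $h$ in (16) minimizes the resulting bound, which becomes
$$|\zeta|\le\frac{\sqrt{2A\delta|b|}}U+\mathcal O(\rho).\tag{18}$$
In the first window we still have $\zeta=\mathcal O(\sqrt\delta)$.

### D. Position estimation

Let $\Delta z:=2[z]_{5\ell}$ be the increment of $z$ over the window. Starting from $\theta(0)$, update the estimate by
$$\Delta\widehat\theta:=\frac{v^T(\widehat G\Delta\widehat\psi-\Delta y)}{v^T(\widehat G\mathcal K\widehat\psi-\mathcal Ky)}.$$
By (14), the numerator and denominator are respectively
$$v^Tb\,\Delta\theta+\zeta v^T\Delta\psi+\mathcal O(\delta),\qquad v^Tb+\zeta v^T\mathcal K\psi+\mathcal O(\rho).$$
The increments are $\mathcal O(\ell)$, and the denominator equals $|b|+\mathcal O(\sqrt\delta)$. Using (13),
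$$\Delta\widehat\theta-\Delta\theta=\frac{\zeta\,v^T(\Delta\psi-\mathcal K\psi\,\Delta\theta)}{|b|}+\mathcal O(\delta)=\frac{\zeta\,\Delta\tau}{|b|^2}+\mathcal O(\delta).\tag{19}$$

Because $p$ vanishes at the ends of the window, $\Delta\tau$ is also the increment of $\mathcal T(\overline x)$. Moreover $|b|=|\nabla\mathcal T(\overline x)|+\mathcal O(\ell)$ throughout the window. Insert (18) in (19) and sum over the $\mathcal O(1/\ell)$ windows. The first window contributes $\mathcal O(\ell\sqrt\delta)$ and the remainders total $\mathcal O(\rho)$. This proves (12), and the same bound up to the end of any window. ∎

### E. Steering the motor

It remains to prove the second half of Theorem 1. We must drive the uncertain motor along a path where the integral in (12) is nearly minimal.

Choose a step function $z(\tau)$, with values in $(-1,1)$, that nearly maximizes $|\nabla\mathcal T(X(\tau,z))|$. Smoothing it gives a smooth path $x_{\rm ref}:[0,t_f]\to\operatorname{int}D$ starting at $\phi_m$. Along this path the torque increases to a value slightly above $\tau_*$, and
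$$\frac{\sqrt{2A}}U\int|\nabla\mathcal T(x_{\rm ref})|^{-3/2}\,d\mathcal T(x_{\rm ref})\le C_*+\frac\eta2.$$
Let $\theta_c$ be the piecewise linear interpolation of $\widehat\theta$, delayed by one window and initially constant. With a large gain $\mu$, apply
$$\overline u:=\mu\bigl(M_{\theta_c}x_{\rm ref}-\widehat\psi\bigr).$$

Take $r$ small. Below, $C$ denotes constants independent of $\mu$, $\delta$ and the true motor, and $o(1)$ refers to $\delta\to0$ with $\mu$ fixed. We argue by induction on the windows.

While $x\in D$, the quantities $\psi,i,\ddot\theta,\dot\theta$ are bounded by $C$, and $|\overline u|\le C\mu$. If (19) holds on the past windows, then $|\dot\theta_c|\le C$ and $\theta_c-\theta=o(1)$. The solution is thus a test of size $B:=C\mu^2$.

The tracking error $\xi:=\psi-p-M_\theta x_{\rm ref}$ satisfies $\xi(0)=0$ and
$$|\dot\xi+\mu\xi-f|\le C|\xi|+o(1),\qquad f:=-R\,\mathcal I(M_\theta x_{\rm ref},\theta)-\frac d{dt}(M_\theta x_{\rm ref}),$$
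where $\mathcal I$ is the true current map and $|f|,|\dot f|\le C$. Hence $|\xi|\le C/\mu+o(1)$. For large $\mu$ this keeps $x$ at a fixed distance from the boundary of $D$. Since $x$ moves by $o(1)$ in one window, the induction continues up to $t_f$.

For small $\delta$, the function $Z:=\mu\xi-f$ satisfies $|\dot Z+\mu Z|\le C$. Thus $|Z|\le C(e^{-\mu t}+1/\mu)$, and
$$\int_0^{t_f}|\dot\xi|\,dt\le C/\mu+o(1).$$
So $\overline x-x_{\rm ref}=M_\theta^T\xi$ is uniformly small, and its derivative is small in $L^1$. The final torque and the integral in (12), computed with the true energy, then differ from their values on $x_{\rm ref}$ by at most $C(r+1/\mu)+o(1)$. Taking $\mu$ large and $r$ small completes the proof of Theorem 1. ∎

## V. Other assumptions on the load, the model and the sensors

### A. Smoother loads and the seven-parameter model

The loads in Theorem 2 may vary quickly, and the energies are not polynomials. Excluding such loads improves the exponent but never restores the order $\delta$. For some motors, imposing the form (4) does not help either. Consider
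$$\mathcal H=\frac{\phi_d^2}{2L_1}+\frac{\phi_q^2}{2L_2}+\beta\bigl(|x|^2-\lambda^2\bigr)^2.\tag{20}$$
These energies are of the form (4). They include every unsaturated motor, and all five $\alpha_{i,j}$ are nonzero when $\beta\ne0$.

**Theorem 4.** *Fix an integer $k\ge0$. In the definition of $\mathcal E$, require $|(a-a_0)^{(j)}|\le A$ for $0\le j\le k$, and use the $C^{k+4}$ norm for the energy. For $r$ small and $B$ large, there are $C_1,C_2>0$ such that, for small $\delta$,*
$$C_1\delta^{\frac{k+1}{k+2}}\le\mathcal E(\delta,r,B)\le C_2\delta^{\frac{k+1}{k+2}}.$$
*If $\mathcal H$ is of the form (20), this remains true when the true energy is known to be of the form (4).*

*Proof.* Set $h:=\delta^{1/(k+2)}$.

*1) Lower bound.* Run a procedure on $\mathcal H$ with $a=a_0$ and $y=i$. Apply the Lemma with $g(\tau)=\tau$ and $\varepsilon=\pm ch^{k+1}$, where $0<c<1$. Extend $\tau$ by zero for $t<0$. Let $\sigma$ be the convolution of $\varepsilon\tau$ with a fixed smooth probability density, rescaled to have support in $(0,h)$. Since $\tau$ is Lipschitz,
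$$\sigma(0)=\dot\sigma(0)=0,\qquad|\sigma-\varepsilon\tau|\le Cc\delta,\qquad|\sigma^{(j+2)}|\le Cc\quad(0\le j\le k),$$
with $C$ independent of $c$ and $\delta$.

By (9), the pair $(\psi,\theta+\sigma)$ satisfies the equations of the motor $\mathcal H_\varepsilon$, with load $a_0-\ddot\sigma$, up to a defect $\mathcal O(c\delta)$. By Gronwall's lemma, the exact solution with the same initial state stays within $\mathcal O(c\delta)$ of this pair on $[0,t_f]$. Its current is then within $\mathcal O(c\delta)$ of $i$. For small $c$, both signs of $\varepsilon$ are compatible with the data. Their final positions differ by at least $2ch^{k+1}\tau_*-\mathcal O(\delta)$, which proves the lower bound.

For (20), the last term produces no torque, so
$$\mathcal T=\phi_q\Bigl(\frac\lambda{L_2}+\Bigl(\frac1{L_2}-\frac1{L_1}\Bigr)\phi_d\Bigr).$$
Hence $\mathcal H+\varepsilon\mathcal T^2/2$ is again of the form (4); only $L_q$, $\alpha_{1,2}$ and $\alpha_{2,2}$ change. By the Lemma it differs from $\mathcal H_\varepsilon$ by $\mathcal O(\varepsilon^2)$ in $C^1$, and $\varepsilon^2\le c\delta$. It can therefore replace $\mathcal H_\varepsilon$ in the argument.

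*2) Upper bound.* Adjust $h$ by a factor tending to one so that it divides $t_f$. Choose nodes $(p_j,t_j)\in\mathbb R^2\times(0,1)$, with distinct $t_j$, at which interpolation by polynomials of total degree at most $k+1$ in three variables is uniquely solvable. Generic nodes in the right number have this property.

After scaling down the $p_j$, the piecewise linear function $\Pi$ with $\Pi(t_j)=p_j$ and $\Pi(0)=\Pi(1)=0$ has slope at most $U$. On each window $[t_0,t_0+h]$, inject $\widetilde u=\dot p$ with $p(t_0+hs):=h\Pi(s)$.

Let $\theta_1$ solve $\ddot\theta_1=\kappa y^T\mathcal K\widehat\psi-a_0$ with zero data at $t_0$. It is known to the estimator. Let $\theta_2$ solve $\ddot\theta_2=a_0-a$ with the data of $\theta$ at $t_0$. Then $\theta=\theta_1+\theta_2+\mathcal O(\delta h^2)$. With $z:=M_{\theta_1}^T\widehat\psi$, we get
$$M_{\theta_1}^Ty=F(z,t)+\mathcal O(\delta),\qquad F(z,t):=\mathcal I(z,\theta_2(t)).$$
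The derivatives of $F$ are bounded up to order $k+2$. Within distance $\mathcal O(h)$ of $(z(t_0),t_0)$, it therefore equals its Taylor polynomial of degree $k+1$ up to $\mathcal O(\delta)$.

The rescaled measurement nodes are
$$\Bigl(\frac{z(t_0+ht_j)-z(t_0)}h,\ t_j\Bigr)=(p_j+t_jV,\ t_j)+\mathcal O(h),\qquad V:=(\overline u-Ri)(t_0).$$
A shear preserves unique solvability, and $V$ stays in a compact set. The interpolation matrices thus have uniformly bounded inverses. Interpolating $M_{\theta_1}^Ty$ gives the rescaled Taylor coefficients within $\mathcal O(\delta)$, hence $F$ and its first derivatives within $\mathcal O(\delta/h)$.

By (5), at the points $(z(t_0),t)$,
$$\dot\theta_2=-\frac{b^T\partial_tF}{|b|^2},\qquad b=\partial_zF\,\mathcal Kz-\mathcal KF.$$
Integrating over the window and adding the increment of $\theta_1$ gives the increment of $\theta$ within $\mathcal O(\delta)$. The total error is $\mathcal O(\delta/h)=\mathcal O(h^{k+1})$. The feedback of section IV-E applies unchanged, with this estimate in place of (19). ∎

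### B. Perfect current sensors

Second-order averaging at pulsation $\Omega$ gives the saliency within $\mathcal O(1/\Omega)$. When the energy is uncertain and the waveform is smooth, no refinement can give the position to a better order, even with $\delta=0$.

Indeed, consider tests of size $B$ in which $\widetilde u$ is $\mathcal O(\Omega)$-Lipschitz, as for a sinusoid. Then $\ddot\tau=\mathcal O(\Omega)$. Take $g$ as in section III-C and $\varepsilon=\pm c/\Omega$. By (9), $(\psi,\theta+\varepsilon g(\tau))$ is an exact solution for $\mathcal H_\varepsilon$, with the same initial state, voltage and current. Its load is $a-\varepsilon\frac{d^2}{dt^2}g(\tau)$, which is within $A$ of $a$ for small $c$. Under the load uncertainty (6), every estimator thus has worst-case error at least $c|g(\tau)|/\Omega$ for large $\Omega$.

### C. Orders of magnitude

By (16), the short pulses have pulsation $\pi\sqrt{A|b|/(8\delta)}$ to leading order.

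Take the surface-mounted motor of [1], approximated by $L_d=L_q=8$ mH and $\lambda=155$ mWb, at its rated current of $5.19$ A and with $U=15$ V. Assume, for illustration only, $\delta=20$ mA and $A=10^4$ rad/s². The angle equivalent to the current error is then $0.06^\circ$, whereas $C_*\sqrt\delta\approx0.7^\circ$. The corresponding injection frequency is about $550$ Hz.

These figures evaluate the leading terms only. The remainder in (12) decreases slowly, and the estimator has not been tested experimentally.

## VI. Conclusion

For the energy-based PMSM with a bounded load uncertainty, giving up the calibration of the saturation model raises the best worst-case position error from $\mathcal O(\delta)$ to $C_*\sqrt\delta$, in the local small-noise sense of Theorem 1. No waveform, demodulation method or test duration lowers this constant. Square-wave injection approaches it, using the symmetry of the saliency matrix and pulses directed along the torque gradient.

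The lower bound holds even when the resistance, voltage and initial state are known exactly. The matching estimator uses that knowledge and is proved on a fixed interval, as in a commissioning run. The sharp constant with an unknown resistance, and the corresponding question for random noise, are not settled here.

## References

[1] A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Sensorless position estimation of Permanent-Magnet Synchronous Motors using a saturation model," arXiv:1207.5743, 2012.

[2] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Adding virtual measurements by signal injection," arXiv:1510.00338, 2015.

[3] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Third-order virtual measurements with signal injection," *IEEE Conf. on Decision and Control*, 2019.

[4] B. Yi et al., "A new signal injection-based method for estimation of position in interior permanent magnet synchronous motors," arXiv:1902.02430, 2019.

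[5] P. Combes, F. Malrait, P. Martin and P. Rouchon, "Obtaining the current-flux relations of the saturated PMSM by signal injection," arXiv:1705.04605, 2017.

[6] J. Li, T. Foissner, F. Martin, A. Piippo and M. Hinkkanen, "Gradient networks for magnetic modeling of synchronous machines," arXiv:2602.14947, 2026.

[7] M. Hinkkanen, P. Pescetto, E. Mölsä, S. E. Saarakkala, G. Pellegrino and R. Bojoi, "Sensorless self-commissioning of synchronous reluctance motors at standstill without rotor locking," *IEEE Trans. Ind. Appl.*, vol. 53, pp. 2120–2129, 2017.

[8] P. Pescetto and G. Pellegrino, "Automatic tuning for sensorless commissioning of synchronous reluctance machines augmented with high frequency voltage injection," *IEEE Trans. Ind. Appl.*, 2018.

[9] H. Wang, K. Lu, D. Wang and F. Blaabjerg, "Online identification of intrinsic load current dependent position estimation error for sensorless PMSM drives," *IEEE Access*, vol. 8, pp. 163186–163196, 2020.

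[10] F. Zhou, Z. Yin, X. Wang, Y. Shen, Y. Qu and H. Zhao, "Parameter-robust sensorless control of IPMSM drives with adaptive flux observer," arXiv:2609.39840, 2026.

[11] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[12] S. B. Stechkin, "Best approximation of linear operators," *Math. Notes*, vol. 1, pp. 91–99, 1967.

[13] M. Koteich, G. Duc, A. Maloum and G. Sandou, "Observability of sensorless electric drives," arXiv:1602.04468, 2016.
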